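# Lower Bounds for Effective Resistances of Simplicial Complexes: Local Densities of States and Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral sparsification samples the $(k+1)$-simplices of a complex in proportion to their generalized effective resistances. Savostianov, Schaub, Guglielmi and Tudisco proposed to obtain these resistances from Chebyshev moments of local densities of states. Their count of matrix–vector products depends on the accuracy and the density $D\asymp m_{k+1}/m_k$, where $m_k$ is the number of $k$-simplices.

We prove unconditional worst-case lower bounds for unweighted complexes, for every fixed $k\ge1$ and all densities above a constant. First, two simplices can have resistances $1$ and $O(1/D)$ although their moments agree to exponential accuracy up to exponentially large order. Second, consider any randomized algorithm that exchanges $b$-bit words along the incidences of the complex and through global reductions such as inner products. To tell a resistance near $1$ from one of size $O(1/D)$, it needs $\Omega(m_k/b)$ reductions or words on some incidence. For fixed relative accuracy this is optimal in the model, up to logarithmic factors. Both results hold for Vietoris–Rips complexes in a Euclidean space whose dimension depends only on $k$. Third, additive accuracy $\epsilon\gtrsim(\log m_k/m_k)^{1/4}$ requires $\Omega(\epsilon^{-2}/b)$ such operations even when the spectral gap is polynomial in $\epsilon$.

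## 1. Introduction

Spectral sparsification is a standard way to make a dense simplicial complex tractable. A sample of $O(\varepsilon^{-2}m_k\log m_k)$ reweighted $(k+1)$-simplices reproduces the up-Laplacian within a factor $1\pm\varepsilon$ [2, 3]. The sampling measure $\mathbf p$ is proportional to the vector $\mathbf r$ of generalized effective resistances. For graphs ($k=0$), this vector can be approximated in nearly linear time [2]. For $k\ge1$, computing it is the expensive step.

Savostianov, Schaub, Guglielmi and Tudisco [1] observed that the resistance of a simplex is the mass that its local density of states (LDoS) places away from zero. Their kernel-ignoring decomposition (KID) estimates this mass from $M$ Chebyshev moments, each computed with $N_z$ random vectors. Their error theorem [1, §4.4] asserts that
$$\|\widehat{\mathbf p}-\mathbf p\|_\infty\le \delta/m_{k+1}\tag{1.1}$$
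with $M=O(D/\delta)$ and $N_z=O(D^2/\delta^2)$. The hidden constants involve a smoothing kernel and a Lipschitz constant of the smoothed densities. They are treated as bounded in the resulting count of $O(D^3/\delta^3)$ matrix–vector products. We ask how few moments, and how few products, can really suffice for (1.1).

**Related Work.** Black, Maxwell and Nayyeri [4] showed that the spectral gap of a Hodge Laplacian can be exponentially small. This limits algorithms whose running time is governed by the gap, but it is not a lower bound for the problem they solve. Ding, Kyng, Probst Gutenberg and Zhang [5] encoded sparse linear systems in 2-complexes and deduced conditional hardness of Laplacian systems. Our basic construction follows theirs, and repeated doubling of cycles appears in [4, 6]. Conditional hardness of high-accuracy graph resistances is proved in [7].

Unconditional matrix–vector lower bounds for linear systems [8, 9] use dense random matrices and do not apply to boundary operators. The closest unconditional result we know is for graphs. Forster et al. [11], using the cut method of [10], proved that distributed Laplacian solving and resistance estimation need $\widetilde\Omega(\sqrt{m_0})$ synchronous rounds. They nearly matched this bound on networks of small diameter. Our bound for $k\ge1$ is linear, in a model that does not charge for rounds at all.

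Our main communication problem is a gap version of half-plane membership. The discrepancy of half-plane problems was bounded by Hatami, Hosseini and Lovett [12] and by Ahmed, Cheung, Hatami and Sareen [13], and we adapt their Fourier method. The use of Gap-Hamming [16] against bounded-precision matrix–vector algorithms goes back at least to the trace estimation bound in [15].

**Overview of Approach and Main Results.** We build complexes whose $(k+1)$-cycles are the computations of a given linear circuit. The resistance of a simplex then measures the size of one variable against the whole computation.

For the first bound, the circuit is a long chain of doublings. Whether a simplex at one end lies in a cycle is decided at the other end. Between the ends we place two barriers with disjoint spectra. Every energy is blocked by one of them, so the LDoS barely depends on the far end.

For the main bound, one half of the circuit holds integers $x,z$ and the other holds $y,w$. The halves meet in $O(1)$ simplices, and one resistance reveals whether $w-xy-z$ is small or large. Deciding whether this number is exactly zero takes only logarithmically many bits [14]. Deciding its order of magnitude takes linearly many.

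**Contributions.** For fixed $k\ge1$ and densities from a constant up to the maximal order $m_k^{1/(k+1)}$, we prove the following.

- **(i)** Recovering resistances from LDoS moments alone requires $\Omega(m_k)$ moments. It requires $e^{\Omega(m_k)}$ moments if errors of inverse-polynomial size must be tolerated. With exact moments and subexponential $M$, sampling from the KID measure can need $\Omega(m_{k+1})$ samples (Theorem 4.1, Corollary 4.2). The constants in the error theorem of [1] therefore cannot be uniform.
- **(ii)** Every local algorithm (Definition 2.2) with $b$-bit words that achieves (1.1) has cost $\Omega(m_k/b)$, even when $\delta$ is a small multiple of $D$ (Theorem 5.3). A matrix–vector product has cost $O(1)$. For fixed relative accuracy the bound is tight in this model up to logarithms (Proposition 5.4).
- **(iii)** If $D/\delta$ lies between a large constant and a multiple of $(m_k/\log m_k)^{1/4}$, cost $\Omega(D^2/(\delta^2b))$ is necessary even when the spectral gap is polynomial in $\delta/D$ (Theorem 5.5).

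These are not running-time bounds for algorithms with unrestricted access to the boundary matrix.

**Outline.** Section 2 fixes the notation and the model, and Section 3 constructs the complexes. Section 4 treats methods based on moments. Section 5 treats local algorithms, and Section 6 discusses what remains open.

## 2. Preliminaries

### 2.1. Notation

Throughout, $k\ge1$ is fixed. The positive constants $c,C$ and all implied constants depend only on $k$, and may change from line to line. Norms are Euclidean unless indicated. The Chebyshev polynomials of the first kind are denoted by $T_j$.

### 2.2. Simplicial complexes and resistances

All input complexes are unweighted. A complex is *flag* if every clique of its graph is a simplex. We write $B=B_{k+1}$ for the boundary matrix, $L^\uparrow=BB^\top$ and $L^\downarrow=B^\top B$. These Laplacians have the same nonzero eigenvalues, the largest being $\lambda_{\max}$. A *cycle* is an element of $\ker B$.

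The resistance vector is $\mathbf r=\operatorname{diag}(B^\top(L^\uparrow)^\dagger B)$, and $\mathbf p=\mathbf r/\operatorname{rank}B$. Since $\mathbf r$ is the diagonal of the projection onto $(\ker B)^\perp$,
$$1-r_\sigma=\max_{0\ne f\in\ker B}\frac{f_\sigma^2}{\|f\|^2},\tag{2.1}$$
where an empty maximum is $0$.

The LDoS $\mu_\sigma$ is the spectral measure of $L^\downarrow$ at the basis vector $\mathbf e_\sigma$, so that $r_\sigma=\mu_\sigma((0,\infty))$. Its moments are
$$d_{j\sigma}=[T_j(L^\downarrow/\lambda_{\max})]_{\sigma\sigma}.$$
None of these quantities depends on orientations. We also use the standard fact that, for a full simplex on $\kappa$ vertices, $L^\uparrow/\kappa$ is an orthogonal projection with diagonal entries $1-(k+1)/\kappa$.

From now on $n$ and $D$ are integers with
$$D_0\le D\le n^{1/(k+1)},$$
where $D_0$ is a sufficiently large constant. Every complex has $m_{k+1}=O(m_k^{1+1/(k+1)})$, so this range reaches the largest possible order of density.

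**Definition 2.1.** An *$(n,D)$-complex* is a flag complex with
$$cn\le\operatorname{rank}B\le m_k\le Cn,\qquad cDn\le m_{k+1}\le CDn,\qquad\lambda_{\max}=D,$$
and $m_k\ge2(m_{k-1}+\beta_k)$, where $\beta_k$ is the Betti number.

The last condition is the density hypothesis of the error theorem in [1].

### 2.3. Local algorithms

**Definition 2.2.** A *local algorithm* with word length $b\ge\log_2(m_k+m_{k+1})$ has a processor on every $k$-simplex and every $(k+1)$-simplex. A processor knows its own vertices, its incident simplices, the numbers $m_k,m_{k+1},\lambda_{\max}$, and a shared random string. Its memory and computing power are unlimited. Processors communicate in two ways.

1. A *message* carries one word between a $(k+1)$-simplex and one of its $k$-faces.
2. In a *reduction*, every processor contributes a word, and all receive the result of combining these words by a commutative and associative operation on words.

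There is no clock, and correctness is required for every order of message delivery. The algorithm has *cost* $Q\ge1$ if it always uses at most $Q$ reductions and at most $Q$ messages on each incidence. Each simplex outputs its own estimate.

For vectors with $b$-bit entries, a product with $B$, $B^\top$, $L^\uparrow$ or $L^\downarrow$ has cost $O(1)$, and so does an inner product. Entrywise operations are free. The model thus contains KID, Lanczos quadrature, and conjugate gradients with random projections, in any finite precision. A Gauss–Seidel sweep or a triangular solve with a submatrix of $B$ also has cost $O(1)$, however long its chain of dependencies. Preconditioners are allowed if they are built and applied within the model.

**Problem.** How many moments, and what value of $bQ$, are needed to guarantee (1.1)?

## 3. Simplicial Complexes from Linear Circuits

### 3.1. Realization of a circuit

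A *circuit* is a list of real variables $g_1,\dots,g_N$. Each variable is either an input or is defined by an equation that expresses it as a signed sum of at most three earlier variables. Repeated terms and the empty sum are allowed. Each variable occurs at most twice on right-hand sides, counted with multiplicity. We write the equations as $Ag=0$.

**Lemma 3.1.** For every circuit there is a flag complex $X$ of dimension $k+1$, with vertex degrees at most $C$, whose $(k+1)$-simplices are partitioned into nonempty *pieces* $P_1,\dots,P_N$ with the following properties.

1. The size $|P_j|$ is at most $C$ and depends only on the number of occurrences of $g_j$ in the equations. Two pieces share a vertex only if their variables occur in a common equation.
2. For suitable orientations, let $\langle g\rangle$ be the chain equal to $g_j$ on $P_j$. Then $\ker B=\{\langle g\rangle:Ag=0\}$.
3. If $g$ lists the averages of a chain $f$ over the pieces, then
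$$\|f-\langle g\rangle\|+\|Ag\|\le C\|Bf\|.\tag{3.1}$$

*Proof.* Let $S$ be the barycentric subdivision of the boundary of a $(k+1)$-simplex. It is a flag $k$-sphere with an orientation-reversing automorphism. Fix an oriented flag $(k+1)$-sphere $\Sigma$ with three vertices at mutual graph distance at least $6$, each with link isomorphic to $S$. A sufficiently fine iterated barycentric subdivision will do, with three barycentres of top simplices from the last step.

For each variable, take a copy of $\Sigma$ and delete one of these vertices for each occurrence of the variable. The first vertex is reserved for its defining equation, and the other two for its first and second use. The result is an oriented manifold, which is connected because $k\ge1$. Its boundary components are induced copies of $S$ at mutual distance at least $4$. Its top simplices form the piece.

For each equation, take an oriented copy of $S$ and identify with it the boundary components belonging to that equation. Choose the identifications so that the boundary orientation agrees with the sign of the occurrence in $Ag=0$. Call the result $X$. Property 1 and the degree bound are immediate.

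The gluing is injective on every set of diameter at most $3$ within a piece. Hence $X$ is simplicial, and only boundary simplices are identified. A clique that contains an interior vertex of a piece lifts to a clique of that piece. Any other clique lies in one copy of $S$. So $X$ is flag.

On the interior $k$-simplices of $P_j$, the vector $Bf$ lists the differences of $f$ along the edges of the dual graph of $P_j$. This graph is connected and has bounded size, so $\|f-\langle g\rangle\|\le C\|Bf\|$. The chain $B\langle g\rangle$ vanishes on interior simplices and equals $(Ag)_i$ on the sphere of the $i$th equation. Since $\|B\|\le C$, we get $\|Ag\|\le\|B\langle g\rangle\|\le C\|Bf\|$. Properties 2 and 3 follow. ∎

### 3.2. Concentrating a cycle on one simplex

Let $t$ assign a positive integer to each vertex of a flag complex $X$. The *blow-up* $X[t]$ is the flag complex obtained by replacing each vertex $v$ by $t(v)$ mutually adjacent copies. Copies of distinct vertices are adjacent exactly when the originals are. For a simplex $\alpha$, put $t(\alpha)=\prod_{v\in\alpha}t(v)$.

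**Lemma 3.2.** If $\sigma$ is a $(k+1)$-simplex with $t(\sigma)=1$, its resistance in $X[t]$ satisfies
$$1-r_\sigma=\max_f\frac{f_\sigma^2}{\sum_\alpha f_\alpha^2/t(\alpha)},$$
where $f$ ranges over the nonzero cycles of $X$.

*Proof.* The projection $X[t]\to X$ is simplicial. It sends a cycle $F$ to a cycle $f$, where $f_\alpha$ is the sum of $F$ over the $t(\alpha)$ lifts of $\alpha$. Thus $f_\sigma=F_\sigma$, and Cauchy–Schwarz gives $\|F\|^2\ge\sum_\alpha f_\alpha^2/t(\alpha)$.

Conversely, choosing one copy of each vertex lifts any cycle $f$. The average over all choices is a cycle that attains equality. Now apply (2.1). ∎

A *tail* of length $\ell$ is a sequence of variables $\gamma_0,\dots,\gamma_\ell$ with $\gamma_i=\gamma_{i-1}+\gamma_{i-1}$ that occur on no other right-hand side. Its *marked simplex* $\sigma$ is a fixed simplex in the piece of $\gamma_\ell$.

For a tail of length at least $n$, define the *standard blow-up* as follows, with a small constant $c_0>0$. If $v\notin\sigma$ lies in the tail, let $i$ be least such that $v$ lies in the piece of $\gamma_{\ell-i}$, and put
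$$t(v)=\lceil c_0D2^{-i}\rceil .$$
Put $t=1$ elsewhere. Only the last $n$ pieces are affected.

On the piece of $\gamma_{\ell-i}$, a cycle $f$ equals $2^{-i}f_\sigma$, and each $\alpha\ne\sigma$ has $t(\alpha)\ge c_0D2^{-i}$. Summing over $i$ gives
$$\sum_{\alpha\text{ in the tail},\ \alpha\ne\sigma}\frac{f_\alpha^2}{t(\alpha)}\le\frac CD f_\sigma^2.\tag{3.2}$$
The blow-up has $O(N+D^{j+1})$ simplices of order $j$ for each $j\le k+1$. Its vertex degrees are at most $D/(k+2)$ if $c_0$ is small and $D_0$ is large.

### 3.3. Density and Vietoris–Rips realization

**Lemma 3.3.** Let $Y$ be a flag complex with $m_{k-1}+m_k\le C_1n$ for a constant $C_1$, with $m_{k+1}\le C_1Dn$, and with vertex degrees at most $D/(k+2)$. Adding $\lceil4C_1n/\binom D{k+1}\rceil$ disjoint full simplices on $D$ vertices gives an $(n,D)$-complex. Its eigenvalue $D$ has multiplicity at least $cn$, and the resistances in $Y$ are unchanged.

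*Proof.* Let $m'$ be the number of added $k$-simplices. Then $4C_1n\le m'\le(4C_1+1)n$, because $\binom D{k+1}\le n$. The added part has $m'(D-k-1)/(k+2)$ simplices of order $k+1$ and $m'(k+1)/(D-k)\le m'/4$ simplices of order $k-1$. It has no $k$-homology. Therefore $m_{k-1}+\beta_k\le C_1n+m'/4\le m_k/2$.

The only nonzero eigenvalue of the added part is $D$, with multiplicity $m'(D-k-1)/D\ge m'/2$. On $Y$ we have $\|B\|^2\le\|B\|_1\|B\|_\infty\le D$. Finally, resistances are computed separately in each component. ∎

We call this operation *padding*. A flag complex is *thin* if its vertices can be arranged in layers of size at most $C$, with edges only inside a layer or between consecutive layers.

**Lemma 3.4.** A padded blow-up of a thin complex is the Vietoris–Rips complex of a point cloud in a Euclidean space whose dimension depends only on $k$.

*Proof.* The padding is a blow-up of isolated vertices, which we place in additional layers. Let $s$ bound the layer sizes, and let $\ell(v)$ be the layer of $v$. Colour $v$ by its position in its layer together with $\ell(v)\bmod(3s+3)$. Colour an edge by the unordered pair of colours of its ends. With one basis vector for each colour, put
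$$\psi(v)=\sqrt{3s-\deg v}\;\mathbf e_{\operatorname{col}(v)}+\sum_{e\ni v}\mathbf e_{\operatorname{col}(e)},$$
and map $v$ to the point $(\ell(v),\psi(v))$.

Suppose $u\ne v$ and $|\ell(u)-\ell(v)|\le3s$. Then distinct vertices among $u$, $v$ and their neighbours have distinct colours. The squared distance between the two points is therefore
$$(\ell(u)-\ell(v))^2+6s-2\cdot\mathbf 1[u\sim v].$$
This is at most $6s-1$ for adjacent vertices and at least $6s$ otherwise. If $|\ell(u)-\ell(v)|>3s$, the squared distance also exceeds $6s$. Use the threshold $\sqrt{6s-1/2}$, and replace each point by a sufficiently small cluster of $t(v)$ points. ∎

## 4. Limits of Local Densities of States

### 4.1. Two simplices with almost the same density

**Theorem 4.1.** There is an $(n,D)$-complex, Vietoris–Rips in a dimension depending only on $k$, with two $(k+1)$-simplices $\sigma,\sigma'$ such that
$$r_\sigma=1,\qquad r_{\sigma'}\le C/D,$$
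while $d_{j\sigma}=d_{j\sigma'}$ for $j\le n$, and
$$|d_{j\sigma}-d_{j\sigma'}|\le Cj^4e^{-cn}\qquad\text{for all }j\ge1.$$

*Proof.* **Construction.** Consider two circuits, each consisting of a tail $\gamma_0,\dots,\gamma_{4n}$. In the first, $\gamma_0$ is defined to be $0$. In the second, it is an input. Realize both by Lemma 3.1, with pieces $P_0,\dots,P_{4n}$ and marked simplices $\sigma$ and $\sigma'$, and take the standard blow-ups. The first realization has no nonzero cycle, so $r_\sigma=1$ by Lemma 3.2. In the second, (3.2) gives $r_{\sigma'}\le C/D$.

In both complexes, attach a full simplex to every $k$-simplex $\tau$ of $P_{n+3},\dots,P_{2n+2}$. This simplex has $\kappa$ vertices, namely those of $\tau$ and new ones. The constant $\kappa$ is chosen below.

These attachments do not change the resistances. The part of a cycle that lies in an attached simplex has boundary equal to a multiple of $\tau$. Since $B_kB=0$ and $B_k\tau\ne0$, that multiple is zero. The cycle space thus splits orthogonally into the old cycles and those of the attached simplices.

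Take the disjoint union of the two complexes and pad it. Lemmas 3.3 and 3.4 apply. Let $H$ and $H'$ be the down-Laplacians of the two components.

We assign *levels* to the $(k+1)$-simplices. For $i\le2n+2$, the simplices of $P_i$ have level $i$. Simplices attached at $\tau$ receive the level of one of the pieces $P_{n+3},\dots,P_{2n+2}$ containing $\tau$. All remaining simplices have level $2n+3$. Then $H$ and $H'$ are block tridiagonal, and they coincide on levels $\ge1$. A closed walk of length at most $n$ from the marked simplex does not reach level $0$, so the first $n$ moments agree.

**Two barriers.** Let $J_1$ consist of levels $2,\dots,n+1$, and let $J_2$ consist of levels $n+3,\dots,2n+2$. Write $H_J$ for a principal submatrix.

Let $f$ be supported on $J_1$, with averages $g$. The entries of $Ag$ are $g_i-2g_{i-1}$, so $\|Ag\|\ge2\|g\|-\|g\|=\|g\|$. By (3.1), $\|f\|\le C\|Bf\|$. Hence
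$$\operatorname{spec}H_{J_1}\subset[a_0,a_1]$$
for constants $0<a_0\le a_1$. We take $a_1$ to bound $\|B\|^2$ in every complex given by Lemma 3.1.

The nonzero eigenvalues of $H_{J_2}$ are those of the corresponding up-Laplacian, which has the form $\kappa\Pi+L$. Here $\Pi$ is the direct sum of the projections belonging to the attached simplices. The matrix $L$ satisfies $0\preceq L\preceq a_1I$ and is supported on the original faces $\tau$.

The diagonal of $I-\Pi$ is $(k+1)/\kappa$, and each attached simplex contains exactly one original face. So a vector in $\ker\Pi$ has at most a fraction $(k+1)/\kappa$ of its squared norm on the original faces. By the min–max principle, $\dim\ker\Pi$ eigenvalues are at most $a_1(k+1)/\kappa$. The others are at least $\kappa$, because $L\succeq0$. Choose $\kappa$ so that
$$\operatorname{spec}H_{J_2}\subset[0,a_0/2]\cup[a_1+a_0,\infty).$$
Then every $z\in\mathbb C$ is at distance at least $a_0/4$ from $\operatorname{spec}H_J$ for some $J\in\{J_1,J_2\}$.

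**Resolvents.** Fix $z$ at distance $\rho>0$ from $[0,D]$, and fix such a $J$. We use the Combes–Thomas argument [17]. Let $\Lambda$ be the diagonal matrix of levels. For a small constant $\theta>0$,
$$\|e^{\pm\theta\Lambda}H_Je^{\mp\theta\Lambda}-H_J\|\le2(e^\theta-1)\|H_J\|\le a_0/8 .$$
It follows that $\|e^{\pm\theta\Lambda}(H_J-z)^{-1}e^{\mp\theta\Lambda}\|\le8/a_0$. The block of $(H_J-z)^{-1}$ between levels $i$ and $i'$ therefore has norm at most $Ce^{-\theta|i-i'|}$.

Let $u=(H-z)^{-1}\mathbf e_\sigma$, so that $\|u\|\le1/\rho$. On $J$ we have
$$(H_J-z)u_J=-H_{J,J^c}u_{J^c}.$$
The right side is supported on the first and last levels of $J$. Its norm is at most $C/\rho$, since the faces of simplices in $J$ have bounded degree. So on two consecutive levels $i,i+1$ in the middle of $J$, the vector $u$ has norm at most $Ce^{-cn}/\rho$.

Let $\tilde u$ be the restriction of $u$ to levels greater than $i$, viewed as a chain on the second component. Then $(H'-z)\tilde u-\mathbf e_{\sigma'}$ is supported on levels $i,i+1$ and has norm at most $Ce^{-cn}/\rho$. Applying $(H'-z)^{-1}$ gives
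$$\big|[(H-z)^{-1}]_{\sigma\sigma}-[(H'-z)^{-1}]_{\sigma'\sigma'}\big|\le Ce^{-cn}/\rho^2.\tag{4.1}$$

**Moments.** Apply Cauchy's formula to $T_j(z/D)$ on the ellipse $z=\frac D2(\zeta+\zeta^{-1})$ with $|\zeta|=1+1/j$. This curve has length $O(D)$ and distance at least $D/(4j^2)$ from $[-D,D]$. On it, $|T_j(z/D)|\le(1+1/j)^j\le e$. Together with (4.1), this gives the stated bound. ∎

### 4.2. Consequences for kernel polynomial methods

**Corollary 4.2.** The following hold for the complex of Theorem 4.1.

**(a)** Suppose a rule sees only $m_k$, $m_{k+1}$, $\lambda_{\max}$ and the table of all moments $d_{j\alpha}$ with $j\le M$. The simplices are listed in an unspecified order, and each entry is perturbed by at most $\rho\ge0$. If the rule achieves (1.1) with $\delta\le cD$ for every such table, then
$$M>n\qquad\text{and}\qquad M^4\ge c\rho\,e^{cn}.$$

**(b)** Let $\phi$ be a polynomial of degree $M\le e^{cn}$ with $|\phi|\le2$ on $[-1,1]$, $\phi\ge0$ on $[0,1]$, $\phi(0)=0$ and $\phi(1)\ge1/2$. Let $\widehat{\mathbf p}$ be proportional to $\operatorname{diag}\phi(L^\downarrow/\lambda_{\max})$. Then $\widehat p_\sigma\le C/m_{k+1}$, whereas $p_\sigma\ge1/m_k$. If $q$ simplices are sampled from $\widehat{\mathbf p}$, then with probability at least $1-Cq/m_{k+1}$ no reweighting of the sample is a spectral sparsifier for any $\varepsilon<1$.

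*Proof.* (a) If either inequality fails, the moments of $\sigma$ and $\sigma'$ up to order $M$ differ by at most $\rho$. The same table is then admissible for two listings that differ by exchanging these simplices. But $p_\sigma-p_{\sigma'}\ge1/(2m_k)>2\delta/m_{k+1}$, so the rule fails on one of them.

(b) Put $\widehat{\mathbf r}=\operatorname{diag}\phi(L^\downarrow/D)$. Since $\phi(0)=0$, we have $\widehat r_{\sigma'}\le2r_{\sigma'}$. The Chebyshev coefficients of $\phi$ are at most $4$ in absolute value. Writing $c_1$ for the exponent in Theorem 4.1 and taking $M\le e^{c_1n/10}$, we obtain
$$\widehat r_\sigma\le2r_{\sigma'}+CM^5e^{-c_1n}\le C/D.$$
The eigenvalue $D$ contributes at least $cn$ to $\|\widehat{\mathbf r}\|_1$, so $\widehat p_\sigma\le C/m_{k+1}$. Finally, $\sigma$ lies in no cycle. Omitting it lowers the rank of the up-Laplacian. ∎

With exact moments and exact integration, KID is the filter
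$$\phi(\sin\theta)=\frac4\pi\sum_{j\le M,\ j\text{ odd}}\frac{\sin j\theta}{j}.$$
These are the Fourier partial sums of the square wave, and they satisfy the conditions on $\phi$ in (b). In (a), the Monte Carlo error level $\rho=N_z^{-1/2}$ gives $M^4\sqrt{N_z}\ge ce^{cn}$.

**Remark 4.3.** Both orders of growth are optimal. The measure $\lambda\,d\mu_\sigma(\lambda)$ has at most $m_k$ atoms, so $2m_k$ exact moments determine it. The spectral gap is at least $e^{-Cm_k}$ [4], so a filter of degree $e^{Cm_k}$ suffices for fixed $\delta$. For unweighted graphs the gap is at least $m_0^{-2}$, so the assumption $k\ge1$ is necessary.

## 5. Lower Bounds for Local Algorithms

### 5.1. Reduction to two players

A circuit is *split* if its variables are divided between Alice and Bob as follows. Each player knows the equations that define their own variables. The only equations involving both players are $\omega\ge1$ fixed copy equations $g'=g$, where $g'$ belongs to Bob, and $g$ belongs to Alice and is used on no other right-hand side.

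**Lemma 5.1.** Consider padded realizations of split circuits, possibly with the standard blow-up of a tail belonging to Bob. With shared randomness, the players can simulate a local algorithm of cost $Q$ on these complexes using $O(\omega bQ)$ bits.

*Proof.* Give each player the processors of their own pieces and equations. Give Bob the spheres of the copy equations and the padding. Label each vertex by its variable or equation, its position in $\Sigma$ or $S$, and its copy number.

Only $O(\omega)$ incidences join the two parts, and they do not depend on the players' data. The players exchange their simplex counts, and both know that $\lambda_{\max}=D$. Each then knows the initial state of their own processors.

The players now take turns. In a turn, a player delivers pending messages within their part until none remain, and forwards each crossing message with the name of its incidence. If all their processors have entered the current reduction, they also forward their combined contribution. A reduction is completed when both contributions are known. The simulation stops after two consecutive turns in which nothing is forwarded.

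This is a valid execution. It forwards $O(\omega Q)$ items of $O(b)$ bits each. ∎

### 5.2. A linear lower bound

Put $R=2^n$. Alice holds integers $(x,z)$ and Bob holds integers $(y,w)$, where
$$0\le x,y<R^5,\qquad R^{10}\le z<2R^{10},\qquad0\le w<4R^{10}.$$
We define two distributions $\nu_0,\nu_1$. Choose $x,y,z$ and an integer $u\in[0,R^6)$ independently and uniformly. Under $\nu_i$, set
$$w=xy+z+u+iR^8 .$$

**Lemma 5.2.** A randomized protocol that outputs $i$ with probability at least $2/3$ under $\nu_i$, for $i=0,1$, communicates at least $n-6$ bits.

*Proof.* Let $\mathcal F$ be a set of Alice's inputs and $\mathcal G$ a set of Bob's inputs. Write $\chi(\theta)=e^{2\pi\mathrm i\theta}$, and define
$$F_x(\theta)=\sum_{z:(x,z)\in\mathcal F}\chi(\theta z),\qquad G_y(\theta)=\sum_{w:(y,w)\in\mathcal G}\chi(-\theta w).$$
Let $E_\theta$ be the matrix $(\chi(\theta xy))_{0\le x,y<R^5}$. Fourier inversion in $w$ gives
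$$(\nu_0-\nu_1)(\mathcal F\times\mathcal G)=R^{-20}\int_{-1/2}^{1/2}\psi(\theta)\,F(\theta)^\top E_\theta\,G(\theta)\,d\theta,$$
where
$$\psi(\theta)=\big(1-\chi(\theta R^8)\big)\,R^{-6}\sum_{u=0}^{R^6-1}\chi(\theta u).$$

We use the large sieve inequality [18]: if the points $\alpha_x$ are $\Delta$-separated modulo $1$, then the matrix $(\chi(\alpha_xy))_{x,\ 0\le y<N}$ has squared norm at most $N+\Delta^{-1}$.

Suppose $0<|\theta|\le R^{-5}$. The points $\theta x$ are $|\theta|$-separated modulo $1$, so $\|E_\theta\|^2\le2/|\theta|$. Also
$$|\psi(\theta)|^2\le\min\{2,\,2\pi|\theta|R^8\}^2\le4\pi|\theta|R^8.$$
Hence $|\psi(\theta)|\,\|E_\theta\|\le\sqrt{8\pi}\,R^4$.

Suppose $|\theta|>R^{-5}$. Summing the geometric series gives $|\psi(\theta)|\le1/(|\theta|R^6)\le1/R$. Since $\|E_\theta\|\le R^5$, the same bound holds.

By Cauchy–Schwarz and Parseval,
$$\int_{-1/2}^{1/2}\|F(\theta)\|\,\|G(\theta)\|\,d\theta\le\sqrt{|\mathcal F||\mathcal G|}\le2R^{15}.$$
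Thus $|(\nu_0-\nu_1)(\mathcal F\times\mathcal G)|\le11/R$.

Fix the random bits so that the acceptance probabilities under $\nu_0$ and $\nu_1$ differ by at least $1/3$. If the protocol sends $K$ bits, including the answer, it accepts on a disjoint union of at most $2^K$ sets $\mathcal F\times\mathcal G$. So $1/3\le11\cdot2^{K-n}$. ∎

**Theorem 5.3.** There is a family of $(n,D)$-complexes, all Vietoris–Rips in a dimension depending only on $k$, with a marked simplex $\sigma$ that satisfies
$$r_\sigma\ge1-4^{-n}\qquad\text{or}\qquad r_\sigma\le C/D.$$
Every local algorithm that decides which case holds, with probability at least $2/3$ on each member of the family, has
$$bQ\ge c\,m_k .$$
The same bound holds for every local algorithm that achieves (1.1) on this family with probability at least $2/3$, for any $\delta\le cD$.

*Proof.* We describe a circuit with one input $g$ as a program on at most five registers. Each step creates a new variable for each register, and unchanged registers are copied.

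To multiply a register $a$ by an integer, open a register $a'=0$. Then perform
$$a'\leftarrow a'+a'+\xi a$$
for the binary digits $\xi$ of the integer, starting with the leading one. Every variable is used at most twice.

Alice computes $xg$ and $zg$. She passes $g$, $xg$ and $zg$ to Bob through three copy equations. Bob computes $y(xg)$, $wg$ and
$$\gamma_0=(w-xy-z)g .$$
He then drops the other registers and appends a tail of length $3n$, with marked simplex $\sigma$.

The circuit has $O(n)$ variables. Its realization is thin, with one layer per step. Take the standard blow-up and pad it. By Lemmas 3.3 and 3.4, the result is a Vietoris–Rips $(n,D)$-complex. The family consists of the complexes arising from the supports of $\nu_0$ and $\nu_1$.

Up to scaling, the realization has exactly one cycle $f$. Normalize it by $g=1$. Then
$$f_\sigma=R^3(w-xy-z).$$
All variables before the tail lie in $[0,4R^{10}]$, and one of them equals $z\ge R^{10}$. Lemma 3.2 and (3.2) give
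$$1-r_\sigma=\frac{f_\sigma^2}{f_\sigma^2+E_1+E_2},\qquad 0\le E_1\le\frac CDf_\sigma^2,\qquad R^{20}\le E_2\le CnR^{20},$$
where $E_1$ comes from the tail and $E_2$ from the rest.

Under $\nu_0$ we have $0\le f_\sigma\le R^9$, so $1-r_\sigma\le R^{-2}=4^{-n}$. Under $\nu_1$ we have $f_\sigma\ge R^{11}$, so $r_\sigma\le C/D+CnR^{-2}\le C/D$.

By Lemma 5.1 with $\omega=3$, an algorithm that decides between these cases yields a protocol with $O(bQ)$ bits. Lemma 5.2 gives $bQ\ge cn$, and $m_k\le Cn$.

For the last assertion, the two cases give $p_\sigma\ge c/n$ and $p_\sigma\le C/(Dn)$, respectively. The error in (1.1) is at most $C\delta/(Dn)$. When $\delta/D$ is small and $D\ge D_0$, a fixed threshold on $\widehat p_\sigma$ separates the cases. ∎

For $k\ge3$ we always have $D^3=O(m_k^{3/4})$. So for fixed $\delta\le1$ and word length $b=m_k^{o(1)}$, no local algorithm attains the count $O(D^3/\delta^3)$ at any density in our range. For $k=1,2$ the same holds when $D\le m_k^{1/3-\eta}$ with fixed $\eta>0$.

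A method whose operations act on full vectors indexed by the $(k+1)$-simplices must handle $\Omega(m_km_{k+1})$ bits. At maximal density this is $\Omega(m_k^{2+1/(k+1)})$, compared with the estimate $O(m_k^{1+4/(k+1)})$ in [1].

### 5.3. A matching upper bound

The standard merge-and-reduce technique shows that the linear bound cannot be improved in this model, apart from logarithms. The algorithm below uses heavy local computation, and we make no claim about its running time.

**Proposition 5.4.** Suppose vertex labels have $O(\log m_k)$ bits, and let $0<\epsilon<1$. A deterministic local algorithm computes all resistances within a factor $1\pm\epsilon$, with
$$bQ=O\big(\epsilon^{-2}m_k\log^4(m_k/\epsilon)\big).$$

*Proof.* Each component of the incidence graph has diameter at most $2m_k$. Flooding the least label for $2m_k$ rounds builds a rooted spanning tree in each component.

Put $\eta=c\epsilon/\log m_k$. By [19], any weighted set of $(k+1)$-simplices has a reweighted subset of size $O(m_k/\eta^2)$ whose up-Laplacian agrees with the original within a factor $1\pm\eta$.

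Call a single simplex a summary of level $0$. Merging two summaries of level $i$ and sparsifying gives a summary of level $i+1$. A summary of level $i$ represents $2^i$ simplices, so there are $O(\log m_k)$ levels. After each merge, round the weights up to multiples of $\eta$. This adds at most $\eta$ times the Laplacian being represented. Comparing traces bounds the weights by $O(m_{k+1})$, so a weighted simplex takes $O(\log(m_k/\epsilon))$ bits.

Each processor collects the summaries of its children and adds its own simplex if that has order $k+1$. It merges until at most one summary of each level remains, and passes these to its parent. The root obtains the up-Laplacian of its component within a factor $1\pm\epsilon/2$ and sends the summaries back down the tree. Every simplex then evaluates its resistance with this approximation. ∎

### 5.4. Complexes with a polynomial spectral gap

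The circuits of Theorem 5.3 involve exponentially large numbers. The accuracy demanded by (1.1) is expensive even without them.

We use the Gap-Hamming theorem of Chakrabarti and Regev [16, Theorem 2.7]. There is an $\varepsilon_0>0$ with the following property. Let $x,y\in\{\pm1\}^N$ be independent and uniform, and suppose a protocol guesses the sign of $\langle x,y\rangle$. If the probability that $|\langle x,y\rangle|\ge2\sqrt N$ and the guess is wrong is at most $\varepsilon_0$, then the protocol communicates $\Omega(N)$ bits.

**Theorem 5.5.** Suppose $C\le D/\delta\le(n/\log n)^{1/4}$. There is a family of $(n,D)$-complexes in which every nonzero eigenvalue of $L^\uparrow$ is at least $(\delta/D)^C$, with the following property. Every local algorithm that achieves (1.1) on this family with probability at least $2/3$ has
$$bQ\ge c\,(D/\delta)^2.$$

*Proof.* Let $h=\lfloor(\eta D/\delta)^2\rfloor$ for a small constant $\eta$. Then $h^2\log h=O(n)$, and we may assume that $h$ is large in terms of $\eta$. Alice and Bob receive uniform matrices $x,y\in\{\pm1\}^{h\times h}$, with rows $x_i$ and $y_i$.

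**A matrix with orthogonal columns.** Alice privately draws uniform signs $s_1,\dots,s_h$ and sets $\tilde x=\operatorname{diag}(s)\,x$. Put
$$U=\frac{\tilde x^\top}{3\sqrt h},\qquad V=\frac y{3\sqrt h},\qquad W=VU,\qquad\text{so that}\qquad W_{ii}=\frac{s_i\langle x_i,y_i\rangle}{9h}.$$
The norm of a random $h\times h$ sign matrix is $(2+o(1))\sqrt h$ with probability $1-o(1)$ [20]. The players give up unless $\|U\|,\|V\|\le1$. Define
$$U'=\sqrt2\,(I-U^\top U)^{1/2},\qquad V'=\sqrt2\,(I-V^\top V)^{1/2},\qquad F=\begin{pmatrix}I+W\\I-W\\U'\\V'U\end{pmatrix}.$$
Direct expansion gives $F^\top F=4I$. For $i\le h$, the rows of $F$ satisfy
$$\|F_i\|^2-\|F_{h+i}\|^2=4W_{ii}.$$

Let $\Gamma\in[h^2,2h^2)$ be a power of two. Round the entries of $U,V,U',V'$ to multiples of $1/\Gamma$, and form $\widetilde F$ from the rounded matrices. Then $\|\widetilde F-F\|=O(1/h)$, and $\Gamma^2\widetilde F$ is an integer matrix.

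**The complex.** A circuit can multiply a vector by an $h\times h$ integer matrix with $O(\log h)$-bit entries, using $O(h^2\log h)$ variables and depth $O(\log h)$. It uses binary trees of copies, the multiplication routine above, and binary trees of signed sums.

We thus obtain a circuit of this size and depth that maps its inputs $g\in\mathbb R^h$ to $\Gamma^2\widetilde Fg$. It is split with $\omega=2h$. Alice computes the third block and passes on $g$ and $\Gamma\widetilde Ug$, where $\widetilde U$ is the rounding of $U$. Bob computes the other three blocks.

Append a tail of length $\ell$ to each of the $4h$ outputs, with marked simplices $\sigma_1,\dots,\sigma_{4h}$. Here $\ell=O(\log h)$ is chosen below. Realize the circuit and pad it, without a blow-up.

**The spectral gap.** Let $f$ be a chain on the realization, with vector of averages $a$. Let $a^*$ be the solution of the circuit with the same inputs as $a$. Induction on the depth gives
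$$\|a-a^*\|_\infty\le3^{O(\log h)}\|Aa\|_\infty .$$
By (3.1), $\operatorname{dist}(f,\ker B)\le\|f-\langle a^*\rangle\|\le h^C\|Bf\|$. The only nonzero eigenvalue of the padding is $D$, so the eigenvalue bound follows.

**The resistances.** Let $f$ be the cycle with inputs $g$. Then $f_{\sigma_i}=2^\ell\Gamma^2(\widetilde Fg)_i$. By property 1 of Lemma 3.1, the $i$th tail contributes $f_{\sigma_i}^2/\beta$ to $\|f\|^2$, with the same $\beta\in[c,1]$ for every $i$.

All variables before the tails are at most $h^C\|g\|$ in absolute value, with $C$ independent of $\ell$. If $\ell$ is a large enough multiple of $\log h$, then
$$\|f\|^2=4^\ell\Gamma^4\big(4/\beta+O(1/h)\big)\|g\|^2 .$$
Maximizing over $g$ in (2.1) gives $1-r_{\sigma_i}=\beta\|F_i\|^2/4+O(1/h)$. Therefore
$$r_{\sigma_{h+i}}-r_{\sigma_i}=\beta W_{ii}+O(1/h)\qquad(1\le i\le h).\tag{5.1}$$

**The protocol.** The players simulate the algorithm a constant number of times, and Bob takes coordinatewise medians. With probability at least $1-\varepsilon_0/3$, all his estimates satisfy (1.1). Define
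$$\widehat W_i=\frac{\operatorname{rank}B}{\beta}\big(\widehat p_{\sigma_{h+i}}-\widehat p_{\sigma_i}\big),\qquad\xi_i=\widehat W_i-W_{ii}.$$
On this event, (5.1) gives $|\xi_i|\le C\delta/D+C/h\le C\eta/\sqrt h$.

Alice now sends $s$. Bob outputs the sign of
$$\sum_is_i\widehat W_i=\frac{\langle x,y\rangle}{9h}+\sum_is_i\xi_i .$$
He does not need the positive factor $\operatorname{rank}B/\beta$ to find this sign.

Since $x$ is uniform, $s$ is independent of $(\tilde x,y)$, and hence of the simulations. Conditionally on successful simulations, $\sum_is_i\xi_i$ has mean zero and variance at most $C\eta^2$. For small $\eta$, Chebyshev's inequality shows that its absolute value is below $2/9$, except with probability $\varepsilon_0/3$. In that case Bob is right whenever $|\langle x,y\rangle|\ge2h$.

For large $h$, the total error is at most $\varepsilon_0$. By Lemma 5.1 the protocol uses $O(hbQ)$ bits, and by the Gap-Hamming theorem it needs $\Omega(h^2)$. Thus $bQ\ge ch$. ∎

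## 6. Discussion

The identity between resistances and local densities of states in [1] is exact, but for $k\ge1$ it is exponentially ill-conditioned, even on unweighted Vietoris–Rips complexes. Changing the polynomial filter does not remove this difficulty. Nor can any local algorithm of bounded precision make the number of operations independent of the size of the complex. For fixed relative accuracy, the optimal worst-case value of $bQ$ is $m_k$ up to logarithmic factors.

A guarantee of the form proposed in [1] therefore needs a further hypothesis, such as a bound on the LDoS mass just above zero. A spectral gap polynomial in $\delta/D$ still leaves a cost of order at least $(D/\delta)^2/b$ in the range of Theorem 5.5.

Our examples obtain their density from separate clusters, and their ambient dimension is a large constant. They do not conflict with the experiments on planar point clouds in [1]. It would be interesting to find the least ambient dimension in which Theorems 4.1 and 5.3 hold.

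Two further questions remain. The bounds of Section 5 concern two-sided approximation, whereas sparsification needs only overestimates with a small sum, and these may be much cheaper. We also do not know whether local algorithms need polynomial cost when the accuracy is constant and the spectral gap is polynomial in $1/m_k$.
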